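\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Short Proof of the Learning-Trajectory Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Fu, Zhang, Yin, Lu and Zheng (NeurIPS 2023), which bounds the expected generalization error of (stochastic) gradient descent by a weighted sum of the decreases in training loss. The original proof adapts Rademacher complexity to a function class that depends on the sample. Ours uses no function class and no symmetrization. If the population gradient is at most $\gamma$ times as long as the training gradient, the usual descent inequality shows that any weights of size at least $1+\gamma$ give a valid bound. Jensen's inequality shows that the weights in the theorem are that large. We recover the same leading term, with the same constants, and an explicit remainder. The theorem needs a normalization such as $\gamma\ge1$, which its original statement omits: for each $\gamma<1$ we give a counterexample and a corrected constant.
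\end{abstract}

\section{Introduction}

Why over-parameterized networks generalize is a central question of learning theory. Bounds based on the size of the whole function space say little about models that can fit random labels \cite{zhang}. It is therefore natural to look for bounds that depend on the path taken by the optimizer.

Fu et al.\ \cite[Theorem 3.6]{fu} give such a bound for gradient descent (GD) and stochastic gradient descent (SGD). It charges each decrease in training loss at a rate set by the norm and covariance of the per-example gradients. To prove it, they split the error into linear and nonlinear parts and build two function classes from the trajectory. They then symmetrize with a second sample, compare the two classes, bound a Rademacher complexity, and convert the result back into loss differences by a first-order approximation.

Our aim is to reach the same inequality directly, one update at a time.

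\subsection{Our Contribution}
\begin{itemize}
\item We prove the bound for GD and for SGD with any batch size, from one descent inequality and one comparison of moments. The complete argument is Appendix~\ref{app:proof}, and it uses no result of \cite{fu}.
\item We make the $\mathcal O(\eta_m)$ remainder explicit, where $\eta_m$ is the largest learning rate. The same argument bounds the generalization error by $1+\gamma$ times the total decrease in training loss, up to $\mathcal O(\eta_m)$.
\item We show that the constant $1+\gamma$ is optimal, and that the original statement can fail for every $\gamma<1$.
\end{itemize}

\section{Related Work}

\paragraph{Generalization Theories}
The classical tools include Rademacher complexity \cite{bm}, algorithmic stability \cite{hardt} and mutual information \cite{xu}. The proof in \cite{fu} adapts the first of these. From that theory we keep one standard calculation: the second moment of a randomly signed sum of vectors, combined with Jensen's inequality. It appears in \cite{bm} and in \cite[Lemma A.4]{fu}. After normalization, this second moment is the \emph{gradient diversity} of Yin et al.\ \cite{yin}.

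\paragraph{Generalization Analysis for SGD}
The closest work is \cite{fu}, from which we take the statement and the idea of summing the change in generalization error over the updates. Earlier, Liu et al.\ \cite{liu} compared the first-order changes of training and test loss in a single step. Taking the conditional expectation of a quadratic upper bound is the usual first step in the convergence analysis of SGD \cite[Section 4]{bcn}. Other trajectory-based analyses use a kernel built along the gradient flow \cite{chen} or a differential equation for a leave-one-out loss difference \cite{yang}. They lead to different results, and we know of no other published proof of the theorem considered here.

\section{Generalization Bound}

We follow the notation of \cite{fu}. Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a loss, differentiable in its first argument, and let $S=\{z_1,\dots,z_n\}\sim\mu^n$. Subsets of $S$ are understood as subsets of indices. For $U\subseteq S$, let $F_U(\w)$ be the average of $f(\w,z)$ over $U$, with $|U|\nabla F_U=0$ when $U$ is empty. The population risk $F_\mu(\w)=\E_{z\sim\mu}f(\w,z)$ is also differentiable. The gradient covariance is
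\[
\Sigma(\w)=\frac1n\sum_{i=1}^n\nabla f(\w,z_i)\nabla f(\w,z_i)^{\mathrm T}-\nabla F_S(\w)\nabla F_S(\w)^{\mathrm T}.
\]

Training starts from a point $\J_0$ that is independent of $S$ and has $\E F_\mu(\J_0)<\infty$. It performs the updates
\[
\J_{t+1}=\J_t-\eta_t\nabla F_{B_t}(\J_t),\qquad 0\le t<T,
\]
where the rates $\eta_t>0$ are fixed and $B_t$ is a fresh uniform subset of $S$ of size $b$. GD is the case $b=n$. Put $\eta_m=\max_t\eta_t$ and $\Delta_t=\J_{t+1}-\J_t$, and let $\E_t$ denote expectation given $S,\J_0,\dots,\J_t$. The only property of the batches that the proof uses is
\begin{equation}\label{eq:unbiased}
\E_t\Delta_t=-\eta_t\nabla F_S(\J_t).
\end{equation}

\subsection{Generalization error along the trajectory}

Write $dF(\J_t)=F(\J_{t+1})-F(\J_t)$. As in \cite{fu}, the symbol $\int_t$ means the sum over $0\le t<T$. Since $\J_0$ is independent of $S$, we have $\E[F_\mu(\J_0)-F_S(\J_0)]=0$, and so
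\begin{equation}\label{eq:telescope}
\E[F_\mu(\J_T)-F_S(\J_T)]=\E\sum_{t<T}\bigl(dF_\mu(\J_t)-dF_S(\J_t)\bigr).
\end{equation}

\subsection{The Bound}

\begin{assumption}[{\cite[Assumption 3.4]{fu}}]\label{as:gamma}
There is a constant $\gamma\ge0$ such that, almost surely, $\|\nabla F_\mu(\J_t)\|\le\gamma\|\nabla F_S(\J_t)\|$ for all $t\le T$.
\end{assumption}

\begin{assumption}[Small learning rate regime]\label{as:small}
There are constants $\beta,M,\tau\ge0$ such that $T\eta_m\le\tau$, $\E\|\Delta_t\|^2\le\eta_t^2M^2$, and, almost surely at each step,
\begin{equation}\label{eq:taylor}
dF(\J_t)\le\nabla F(\J_t)^{\mathrm T}\Delta_t+\frac\beta2\|\Delta_t\|^2
\qquad\text{for }F\in\{F_S,F_\mu\}.
\end{equation}
\end{assumption}

\begin{remark}
Assumption~\ref{as:small} spells out the conventions behind the symbol $\mathcal O(\eta_m)$ in \cite{fu}. Proposition A.1 there assumes $T=\mathcal O(1/\eta_m)$, and its proof uses a uniform Taylor remainder $\mathcal O(\|\Delta_t\|^2)$ together with $\|\Delta_t\|^2=\mathcal O(\eta_t^2M^2)$. We need only the upper Taylor bound, and only along the steps actually taken. Neither convexity nor global smoothness is assumed.
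\end{remark}

The bound involves the quantities
\begin{gather*}
\V(\w)=\frac{\|\nabla F_S(\w)\|}{\E_{U}\bigl\|\frac{|U|}{n}\nabla F_U(\w)-\frac{n-|U|}{n}\nabla F_{S\setminus U}(\w)\bigr\|},
\qquad \V_m=\max_t\V(\J_t),\\
\kappa=\max\Bigl\{1,\ \max_{U,\,t}\frac{|U|\,\|\nabla F_U(\J_t)\|}{n\,\|\nabla F_S(\J_t)\|}\Bigr\},
\qquad \gamma'=\kappa\gamma,
\qquad r(\w)=\frac1{\sqrt n}\sqrt{1+\frac{\Tr\Sigma(\w)}{\|\nabla F_S(\w)\|^2}}.
\end{gather*}
Here $U$ is a uniformly random subset of $S$, as in the proof in \cite{fu}. Appendix~\ref{app:proper} covers the variant that excludes $U=S$. The definitions presuppose $\nabla F_S(\J_t)\ne0$. Because $\gamma'$ and $\V_m$ stand outside the expectation in the theorem, $\kappa$ and $\V_m$ are read as finite constants: their maxima are also essential suprema over runs. Any larger constants may be used instead.

\begin{theorem}[{\cite[Theorem 3.6]{fu}}, with explicit remainder]\label{thm:main}
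Let Assumptions~\ref{as:gamma} and~\ref{as:small} hold with $\gamma\ge1$ or, more generally, with $2\gamma'\ge1+\gamma$. Then GD and SGD satisfy
\begin{equation}\label{eq:main}
\E[F_\mu(\J_T)-F_S(\J_T)]\le
-2\gamma'\V_m\,\E\int_t\frac{dF_S(\J_t)}{\sqrt n}\sqrt{1+\frac{\Tr\Sigma(\J_t)}{\|\nabla F_S(\J_t)\|^2}}+R,
\end{equation}
where
\[
R=\beta\gamma'\V_m\,\E\sum_{t<T}r(\J_t)\|\Delta_t\|^2
\le2\kappa\gamma'\V_m\,\beta\tau M^2\,\eta_m=\mathcal O(\eta_m).
\]
\end{theorem}

\begin{remark}\label{rem:gamma}
Assumption~\ref{as:gamma} stays true when $\gamma$ is increased, so any problem that satisfies it does so with some $\gamma\ge1$. This normalization is not written in \cite{fu}, but the inequality is false without some such condition (Section~\ref{sec:examples}). In the remaining case $2\gamma'<1+\gamma$, the theorem holds with $\gamma'$ replaced throughout by $(1+\gamma)/2$.
\end{remark}

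\paragraph{Proof Sketch}
The leading term of \eqref{eq:main} is $-\E\sum_t a_t\,dF_S(\J_t)$, with weights $a_t=2\gamma'\V_m\,r(\J_t)$. There are two steps, both carried out in full in Appendix~\ref{app:proof}.

\paragraph{Step 1}
If $a_t\ge1+\gamma$, then Assumption~\ref{as:gamma} implies that moving along $-\nabla F_S(\J_t)$ does not increase $F_\mu+(a_t-1)F_S$ to first order. Thus $dF_\mu-dF_S\le-a_t\,dF_S$ in conditional expectation, up to the Taylor term. We sum this using \eqref{eq:telescope}.

\paragraph{Step 2}
The numbers $1/\V$ and $r$ are the mean and the root mean square of a single random variable, which is bounded by $2\kappa$. Hence $1/\V\le r\le2\kappa$. The first inequality gives $a_t\ge2\gamma'\ge1+\gamma$, and the second bounds $R$.

\paragraph{Technical Novelty}
Cauchy--Schwarz and Jensen's inequality also occur inside Lemmas A.3 and A.4 of \cite{fu}. What is new is that they suffice, once the descent inequality is applied to $F_\mu+(a_t-1)F_S$. The main difficulty addressed in \cite{fu}, the dependence of the function class on $S$, then never arises.

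\paragraph{Asymptotic Analysis}
Step 2 shows that $\V_m$ cancels the visible factor $1/\sqrt n$. For instance, if the training loss never increases, the leading term of \eqref{eq:main} is at least $2\gamma'\,\E[F_S(\J_0)-F_S(\J_T)]$ for every $n$. The decay in $n$ suggested in \cite{fu}, which takes $\V=\mathcal O(1)$, therefore does not follow from the theorem. Constant weights in Step 1 give a bound that needs neither $\V_m$ nor $\kappa$.

\begin{corollary}\label{cor:drop}
Under Assumptions~\ref{as:gamma} and~\ref{as:small}, for any $\gamma\ge0$,
\[
\E[F_\mu(\J_T)-F_S(\J_T)]\le(1+\gamma)\,\E[F_S(\J_0)-F_S(\J_T)]+\tfrac12(1+\gamma)\beta\tau M^2\eta_m .
\]
\end{corollary}

\subsection{Comparison with the Original Proof}

Table~\ref{tab:compare} sets the two arguments side by side. The shorter route costs nothing in the remainder. When Fu et al.\ quantify their approximations, in the proof of their Corollary 3.8, the error terms are bounded first by $2R+\beta\,\E\sum_t\|\Delta_t\|^2$. Ours is $R$.

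\begin{table}[h]
\centering\small
\caption{\textbf{The two proofs.} Statement numbers in the left column refer to \cite{fu}.}
\label{tab:compare}
\begin{tabular}{ll}
\toprule
Original proof & This proof\\
\midrule
Separate linear and nonlinear parts (Proposition A.1) & One weighted descent inequality\\
Two function classes depending on $S$ & Not needed\\
Symmetrization and comparison of the classes (Lemma A.3) & Not needed\\
Rademacher complexity of an additive class (Lemma A.4) & $\E X\le\sqrt{\E X^2}\le\max X$\\
Approximation of gradient norms by loss differences (Lemma A.4) & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Tightness of the Bounds}\label{sec:examples}

A toy problem that can be solved exactly shows that the constant $1+\gamma$ is optimal and that the condition on $\gamma$ cannot be dropped.

\paragraph{Construction}
Fix $\gamma\ge0$ and $\tau\ge1$. Let $H(x)$ equal $0$ for $x\le0$, $x^2/2$ for $0\le x\le1$, and $x-\frac12$ for $x\ge1$. Let $z$ be uniform on $\{-1,1\}$, and for $w\in\mathbb R$ put
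\[
f(w,z)=H(\tau+1-zw)+2\gamma H(-zw).
\]
This loss is nonnegative, convex and $(1+2\gamma)$-smooth. Run GD from $\J_0=0$ with $\eta_t=\tau/T$.

\paragraph{One sample}
Take $n=1$ and write $u=z_1w$. For $0\le u\le\tau$,
\[
F_S(w)=\tau+\tfrac12-u,\qquad F_\mu(w)=\tau+\tfrac12+\gamma H(u).
\]
Hence $z_1\J_t=t\tau/T$. Along this path $|F_S'|=1$ and $|F_\mu'|\le\gamma$, so both assumptions hold with constants independent of $T$. Also $\V_m=\kappa=r=1$. For every $T$,
\[
F_S(\J_0)-F_S(\J_T)=\tau,\qquad F_\mu(\J_T)-F_S(\J_T)=(1+\gamma)\tau-\gamma/2 .
\]
Letting $T\to\infty$ and then $\tau\to\infty$ shows that the factor $1+\gamma$ in Corollary~\ref{cor:drop} cannot be reduced.

The leading term of \eqref{eq:main} equals $2\gamma\tau$. If $\gamma<1$ and $\tau=1/(1-\gamma)$, the generalization error exceeds it by $1-\gamma/2>\frac12$, although $\eta_m\to0$ as $T\to\infty$. So for each $\gamma<1$, no remainder $\mathcal O(\eta_m)$ makes \eqref{eq:main} valid in general.

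\paragraph{More samples}
The failure is not special to $n=1$. Take $\gamma=0$ and any odd $n$, so that the sample mean $\bar z$ is nonzero and $\kappa,\V_m$ are finite. On $[-\tau,\tau]$ we have $F_\mu(w)=\tau+\frac12$ and $F_S(w)=\tau+\frac12-\bar zw$. Thus $\J_T=\tau\bar z$, and the expected generalization error is $\tau\,\E\bar z^2=\tau/n$ for every $T$. The leading term of \eqref{eq:main} is zero.

\section{Limitation}

Like the original, our bound is informative only for small learning rates, and it relies on Assumption~\ref{as:gamma}, which involves the unknown distribution. We do not address when that assumption holds. The deep network experiments in \cite{fu} track the integral in \eqref{eq:main} without the factor $\gamma'\V_m$. Our argument neither explains nor contradicts the correlations reported there.

\section{Conclusion}

The learning-trajectory bound follows from two facts. To first order, an update raises the expected generalization error by at most $1+\gamma$ times the expected decrease in training loss. The weights in the bound are at least $1+\gamma$. Together these give the theorem with its original constants and an explicit remainder.

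\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proposition}\label{pp:weights}
Under Assumptions~\ref{as:gamma} and~\ref{as:small}, let each $a_t\ge1+\gamma$ be a bounded random variable determined by $S,\J_0,\dots,\J_t$. Then
\[
\E[F_\mu(\J_T)-F_S(\J_T)]\le-\E\sum_{t<T}a_t\,dF_S(\J_t)+\frac\beta2\,\E\sum_{t<T}a_t\|\Delta_t\|^2 .
\]
\end{proposition}

\begin{proof}
Write $g=\nabla F_S(\J_t)$. Add \eqref{eq:taylor} for $F_\mu$ to $a_t-1\ge0$ times \eqref{eq:taylor} for $F_S$, and use \eqref{eq:unbiased}:
\[
\E_t\bigl[dF_\mu(\J_t)-dF_S(\J_t)+a_t\,dF_S(\J_t)\bigr]
\le-\eta_t\Bigl(\nabla F_\mu(\J_t)^{\mathrm T}g+(a_t-1)\|g\|^2\Bigr)+\frac\beta2\,a_t\,\E_t\|\Delta_t\|^2 .
\]
By Cauchy--Schwarz and Assumption~\ref{as:gamma}, the expression in large parentheses is at least $(a_t-1-\gamma)\|g\|^2\ge0$. Drop that term, take expectations,\footnote{All terms are integrable. By \eqref{eq:unbiased} and the two assumptions, $\Delta_t$, $\nabla F_S(\J_t)$ and $\nabla F_\mu(\J_t)$ are square integrable for $t<T$. Since the risks are nonnegative, \eqref{eq:taylor} and induction on $t$ show that $F_S(\J_t)$ and $F_\mu(\J_t)$ are integrable.} sum over $t$, and apply \eqref{eq:telescope}.
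\end{proof}

\begin{lemma}\label{lm:moments}
At every point $\w$ of the trajectory, $1/\V(\w)\le r(\w)\le2\kappa$.
\end{lemma}

\begin{proof}
Let $v_i=\nabla f(\w,z_i)$. Put $\sigma_i=1$ for $i\in U$ and $\sigma_i=-1$ otherwise, so that the $\sigma_i$ are independent uniform signs. Set
\[
X=\frac{\|\sum_i\sigma_iv_i\|}{n\|\nabla F_S(\w)\|}.
\]
By definition, $\E_UX=1/\V(\w)$. Since $\E_U\sigma_i\sigma_j=0$ for $i\ne j$,
\[
\E_UX^2=\frac{\sum_i\|v_i\|^2}{n^2\|\nabla F_S(\w)\|^2}
=\frac{\|\nabla F_S(\w)\|^2+\Tr\Sigma(\w)}{n\|\nabla F_S(\w)\|^2}=r(\w)^2 .
\]
The sums of the $v_i$ over $U$ and over its complement each have norm at most $\kappa n\|\nabla F_S(\w)\|$, so $X\le2\kappa$. The claim now follows from $\E_UX\le\sqrt{\E_UX^2}\le\max X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $a_t=2\gamma'\V_m\,r(\J_t)$. Lemma~\ref{lm:moments} gives
\[
1+\gamma\le2\gamma'\le a_t\le4\kappa\gamma'\V_m .
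\]
So Proposition~\ref{pp:weights} applies, and its conclusion is exactly \eqref{eq:main}. The estimate for $R$ follows from $r(\J_t)\le2\kappa$ and $\E\sum_t\|\Delta_t\|^2\le T\eta_m^2M^2\le\tau M^2\eta_m$.
\end{proof}

In the same way, the choice $a_t=(1+\gamma)\V_m\,r(\J_t)$ proves the last sentence of Remark~\ref{rem:gamma}, and the choice $a_t=1+\gamma$ proves Corollary~\ref{cor:drop}.

\section{Proper Subsets and the Corresponding Bound}\label{app:proper}

The proof in \cite{fu} averages over all subsets $U$, while Remark 3.7 there says that $|U|<n$. Theorem~\ref{thm:main} also holds if $\V$ is defined by a uniform average over proper subsets. This change does not affect $\kappa$ or $r$, so only the inequality $\V_m\,r(\J_t)\ge1$ needs checking. As $r\ge1/\sqrt n$, it is enough to show that $\V_m\ge\sqrt n$.

Condition on $\J_0$. The vectors $v_i=\nabla f(\J_0,z_i)$ are then i.i.d. Their sum is almost surely nonzero, so their common law has a point $v\ne0$ in its support. Near $(v,\dots,v)$, the quantity $\V(\J_0)$ is a continuous function of $(v_1,\dots,v_n)$, and every neighborhood of that point has positive probability. Hence $\V_m$ is at least the value at that point, which is $n/\E_U|\sum_i\sigma_i|$. Over all subsets, $\E_U|\sum_i\sigma_i|\le\sqrt n$ by Jensen's inequality. Excluding $U=S$ removes a largest value and cannot raise the average. Thus $\V_m\ge\sqrt n$ under either convention.

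\end{document}
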